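\documentclass[11pt]{amsart}
\usepackage{geometry,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Hh}{\mathcal H}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OP}{O_{\mathbb P}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\essinf}{ess\,inf}

\begin{document}
\title{On the necessity of reproducing kernels for learning linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known connections between supervised learning and linear inverse problems assume that the range of the forward operator is a reproducing kernel Hilbert space (RKHS). In this paper we drop this assumption and characterize the linear inverse problems in Hilbert spaces which can be solved from examples with unknown distribution. We first attach to every operator a maximal set of inputs on which its range is a RKHS. We then prove that a universally consistent learning rule exists if and only if the problem is well posed on the solutions whose data vanish on this set. In particular, no such rule exists for the Radon transform, or for the gradient of an $H^1$ regression function of two or more variables. The reason is that, outside this set, correctly labelled examples can imitate arbitrary outliers. Finally, for compact problems we show that the limit of the minimax error, as the number of examples grows, equals a deterministic modulus of continuity up to a factor two. This yields the exact smoothness threshold below which the classical learning rate is replaced by no uniform convergence at all.
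\end{abstract}
\maketitle

\section{Introduction}

Let $A$ be a bounded linear operator from a Hilbert space $\Hh_1$ into $\Hh_2=L^2(\X,\mu)$. The associated inverse problem asks for $f$, given an approximation of
\begin{equation}\label{eq:problem}
y=Af .
\end{equation}
If the data satisfy $\|y^\delta-y\|\le\delta$, every such problem can be solved: Tikhonov regularization converges to the generalized solution $f^\dagger$ as $\delta\to0$. The method has to be told $\delta$. By the Bakushinskii veto \cite{Bak}, only well-posed problems can be solved without this information.

In supervised learning the data are independent examples $(X_i,Y_i)$, $i=1,\dots,n$, with
\[
\E(Y_i\mid X_i)=Af(X_i).
\]
Neither the law $\nu$ of the inputs, called the design, nor the law of the noise is known. The basic requirement is universal consistency: a single rule should converge as $n\to\infty$, whatever these laws are.

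Guastavino and Benvenuto \cite{GB} ask to what extent the two problems are the same, and compare them at the infinite dimensional level, at the discrete level and at the level of rates. Their comparison rests on the hypothesis that the functionals $f\mapsto Af(x)$ are bounded, so that the range of $A$ is a RKHS. This is the standing hypothesis of inverse learning \cite{DV,BM,AHM}. It excludes some of the most familiar inverse problems, such as X-ray tomography and differentiation in several variables. One may suspect that it only reflects the algorithms in use. We show that it marks the boundary of what any algorithm can do.

\subsection{Our contribution}

For an orthonormal basis $(e_j)$ of $\Hh_1$ put
\[
\X_K=\Big\{x:\ \sum_j (Ae_j)(x)^2<\infty\Big\},\qquad
\N=\{h\in\Hh_1:\ Ah=0\text{ a.e. on }\X_K\}.
\]
The set $\X_K$ is the largest one on which the range of $A$ is a RKHS. We consider all distributions with $\E Y^2<\infty$ whose design has a density bounded away from zero. Our main result (Theorem \ref{thm:main}) applies to every bounded $A$ and every bounded linear target $Sf$. It states that $Sf$ has a universally consistent estimator if and only if
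\begin{equation}\label{eq:W}
\|Sh\|\le c\,\|Ah\|\qquad\text{for some $c<\infty$ and all }h\in\N .
\end{equation}
Thus all the ill-posedness must lie in the part of the problem that a reproducing kernel sees. The same condition characterizes the deterministic problems which can be regularized when the noise level is known only on $\X_K$. In this sense, examples supply a noise level exactly where there is a kernel, and the Bakushinskii veto remains in force elsewhere.

When \eqref{eq:W} fails, it fails severely. A rule which is consistent for bounded design densities diverges almost surely, along a subsequence, for some distribution with Gaussian noise and a design arbitrarily close to $\mu$ in total variation (Theorem \ref{thm:veto}). The key step is Theorem \ref{thm:hide}: outside $\X_K$, a change of design and an arbitrarily small change of $f$ reproduce any contamination of the data. If the design or the exact noise variance is known, the obstruction disappears (Proposition \ref{prop:known}).

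Finally we turn to rates. Suppose that $\nu\ge(1-\eta)\mu$ and that the noise variance is at most $\sigma^2$. For every $n$, the minimax error is at least the deterministic modulus of continuity on $\N$ at the noise level $\delta=\sigma\sqrt{\eta/(1-\eta)}$. For compact problems we determine its limit up to a factor two (Theorem \ref{thm:floor}). For homogeneous problems with eigenvalue decay $j^{-b}$ and smoothness $r$, the classical rate $n^{-r/(2r+1+1/b)}$ holds if $b(2r+1)>1$, and otherwise the minimax error does not tend to zero (Theorem \ref{thm:rates}).

\subsection{Related works}

That a bounded kernel suffices for consistency, and gives optimal rates, is well known \cite{DV,BM,AHM}. For a known design, rates without a kernel are found in \cite{BHMR}. The well-posed case $A=I$ is Stone's theorem on universal consistency \cite{Stone}. The sufficiency of \eqref{eq:W} is a combination of the kernel method with Stone's theorem. Its necessity, and the resulting characterization, are to our knowledge new. For stochastic noise the Bakushinskii veto is known to fail in the white noise model \cite{Becker} and for repeated measurements \cite{HJP}.

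Several earlier results indicate that rough functions and unknown designs interact badly. Robins and Ritov \cite{RR} showed that the integral of a rough regression function can be estimated uniformly when the design is known, but not otherwise; see also \cite{HM}, and \cite{DKRZ} for a related phenomenon in classification. These results concern uniform convergence in particular models. Nadler, Srebro and Zhou \cite{NSZ} observed that one method, $H^1$ regularization, degenerates to spikes in dimension two or more. Gaussian measurements of an ellipsoid are useless in the worst case when its semiaxes are not square summable \cite{HKNPU}. Our Lemma \ref{lem:free} is a version of these two facts for arbitrary operators, in the spirit of Talagrand's description of classes which are not Glivenko--Cantelli \cite{Tal}. Designs $\nu\ge c\mu$ are studied, for a RKHS, as covariate shift in \cite{MPW}. The harm done by adaptively inserted correct examples is studied in \cite{LPS}.

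We borrow the scheme of deceiving a consistent rule infinitely often from \cite{AN}, and the two-point argument for contaminated laws from robust statistics \cite{CGR}.

Section 2 constructs the set $\X_K$ and treats deterministic noise. Section 3 proves the characterization and gives examples. Section 4 deals with rates, and Section 5 concludes.

\section{Infinite dimensional setting}

Throughout, $(\X,\mu)$ is a standard Borel probability space, $\Hh_2=L^2(\X,\mu)$, and $\Hh_1$, $\mathcal G$ are real separable Hilbert spaces. The operators $A:\Hh_1\to\Hh_2$ and $S:\Hh_1\to\mathcal G$ are linear, bounded and known. The quantity to be recovered is $Sf$. If $S$ is the orthogonal projection onto $\Ker(A)^\perp$, then $Sf=f^\dagger$.

We shall use the standard estimate for Tikhonov regularization \cite{EHN}. If $F$ is a bounded operator between Hilbert spaces and $\Pi_F$ is the projection onto $\Ker(F)^\perp$, then
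\begin{equation}\label{eq:tik}
\|(F^*F+\lambda)^{-1}F^*z-\Pi_Ff\|\le\frac{\|z-Ff\|}{2\sqrt\lambda}+o(1)\qquad(\lambda\to0),
\end{equation}
where the last term does not depend on $z$.

\subsection{The kernel set of an operator}

Fix an orthonormal basis $(e_j)$ of $\Hh_1$ and real valued Borel versions of the functions $Ae_j$. Put
\[
k(x)=\sum_j(Ae_j)(x)^2,\qquad \X_K=\{k<\infty\},\qquad \X_\infty=\{k=\infty\}.
\]
We call $\X_K$ the \emph{kernel set}. Let $\phi_x=\sum_j(Ae_j)(x)e_j$ on $\X_K$, and $\phi_x=0$ on $\X_\infty$. The next lemma belongs to the classical theory of Carleman operators \cite{HS}.

\begin{lemma}\label{lem:kernel}
For each $f$ we have $Af(x)=\langle f,\phi_x\rangle$ a.e. on $\X_K$. Conversely, if $E$ is a Borel set and there are $\psi_x\in\Hh_1$ such that, for each $f$, $Af(x)=\langle f,\psi_x\rangle$ a.e. on $E$, then $\mu(E\setminus\X_K)=0$. Up to null sets, $k$ does not depend on the basis.
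\end{lemma}

\begin{proof}
The sums $\sum_{j\le m}\langle f,e_j\rangle Ae_j$ converge to $Af$ in $\Hh_2$, and to $\langle f,\phi_x\rangle$ at each $x\in\X_K$. This proves the first claim. In the second, Parseval's identity gives $k(x)=\|\psi_x\|^2$ a.e. on $E$. Applying this to the feature map built from another basis, and then exchanging the bases, we get the third.
\end{proof}

Hence the range of $A$, restricted to $\X_K$, is the RKHS with kernel $K(x,x')=\langle\phi_x,\phi_{x'}\rangle$, up to equality almost everywhere. No larger set has this property. Indeed, suppose that on $E$ every $Af$ has a version in a RKHS of measurable functions with kernel $K'$. The map $J$ sending $f$ to the version of minimal norm is linear and has closed graph, so the lemma applies with $\psi_x=J^*K'_x$.

The closed subspace $\N$ defined in the introduction is the null space of $1_{\X_K}A$. We write $\Pi$ for the projection onto $\N^\perp$.

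\subsection{Interpolation outside the kernel set}

Let $D$ be the linear span of the $e_j$, and $D_{\mathbb Q}$ their rational span. For $g\in D$ the function $Ag$ is defined at every point. We call $(x_1,\dots,x_m)$ \emph{free} if, for all $t\in\R^m$ and $\varepsilon>0$, there is $g\in D$ with
\[
\|g\|<\varepsilon,\qquad \max_i|Ag(x_i)-t_i|<\varepsilon .
\]
Nothing changes if $t$ and $\varepsilon$ are required to be rational and $g\in D_{\mathbb Q}$. So the free tuples form a Borel set.

\begin{lemma}\label{lem:free}
For every $m$, $\mu^{\otimes m}$-almost every tuple in $\X_\infty^m$ is free.
\end{lemma}

\begin{proof}
We use induction, starting from the empty tuple. Let $\mathbf x=(x_1,\dots,x_m)$ be free. The evaluation map $g\mapsto(Ag(x_i))_i$ from $D$ to $\R^m$ has dense range. It is therefore onto and has a bounded linear right inverse. Correcting by this inverse, we see that each $t\in\R^m$ is attained exactly by elements of arbitrarily small norm.

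Subtracting such elements from a given $g\in D$ shows that
\[
D_{\mathbf x}=\{g\in D:\ Ag(x_1)=\dots=Ag(x_m)=0\}
\]
is dense in $\Hh_1$. By the Gram--Schmidt process it contains an orthonormal basis $(e'_j)$ of $\Hh_1$. Lemma \ref{lem:kernel} gives $\sum_j(Ae_j')(x)^2=\infty$ for almost every $x\in\X_\infty$. For such $x$ the functional $g\mapsto Ag(x)$ is unbounded on $D_{\mathbf x}$, so it takes any prescribed value on arbitrarily small elements of $D_{\mathbf x}$. Thus $(\mathbf x,x)$ is free, and Fubini's theorem completes the induction.
\end{proof}

\subsection{Regularization with a partially known noise level}

\begin{definition}\label{def:reg}
The target $Sf$ is \emph{regularizable from the noise level on $\X_K$} if there are maps $R_\delta:\Hh_2\to\mathcal G$, $\delta>0$, such that $R_{\delta_l}(y_l)\to Sf$ whenever $f\in\Hh_1$ and
\[
\delta_l\to0,\qquad \|y_l-Af\|\to0,\qquad\|1_{\X_K}(y_l-Af)\|\le\delta_l .
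\]
\end{definition}

\begin{proposition}\label{prop:det}
The target is regularizable from the noise level on $\X_K$ if and only if \eqref{eq:W} holds.
\end{proposition}

\begin{proof}
Under \eqref{eq:W} the map $Ah\mapsto Sh$, $h\in\N$, extends to a bounded operator $L:\Hh_2\to\mathcal G$. Since $f-\Pi f\in\N$,
\begin{equation}\label{eq:split}
Sf=S\Pi f+L(Af-A\Pi f).
\end{equation}
Let $u$ be the Tikhonov solution for $F=1_{\X_K}A$, $z=1_{\X_K}y$ and $\lambda=\delta$. It converges to $\Pi f$ by \eqref{eq:tik}, so we can take $R_\delta(y)=Su+L(y-Au)$.

The converse is Bakushinskii's argument. If \eqref{eq:W} fails, there are $h_l\in\N$ with $\|Sh_l\|=1$ and $\|Ah_l\|\to0$. As $R_\delta(Ah_l)\to Sh_l$ for $\delta\to0$, there are $\delta_l<1/l$ with $\|R_{\delta_l}(Ah_l)\|\ge1/2$. But $y_l=Ah_l$ are admissible data for $f=0$, a contradiction.
\end{proof}

\section{Discrete data}

\subsection{Learning from examples}

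\begin{definition}
Let $\mathcal P$ be the set of pairs $(\rho,f)$, where $f\in\Hh_1$ and $\rho$ is the law of a pair $(X,Y)\in\X\times\R$ such that
\begin{itemize}
\item[a)] $X$ has law $\nu=p\mu$ with $\essinf p>0$;
\item[b)] $\E Y^2<\infty$ and $\E(Y\mid X)=Af(X)$.
\end{itemize}
A \emph{rule} is a sequence of Borel maps $T_n:(\X\times\R)^n\to\mathcal G$. It is \emph{consistent} at $(\rho,f)$ if $T_n\to Sf$ in probability for independent examples with law $\rho$. The target is \emph{learnable} if some rule is consistent on all of $\mathcal P$.
\end{definition}

Absolute continuity of $\nu$ is needed for $Af(X)$ to make sense. The lower bound on $p$ ensures that no region is undersampled, so that the norm of $L^2(\nu)$ dominates that of $\Hh_2$.

We first estimate the two ingredients of \eqref{eq:split} by standard methods.

\begin{lemma}\label{lem:positive}
There are estimators $\hat y_n\in\Hh_2$ and $\hat u_n\in\Hh_1$ such that $\hat y_n\to Af$ and $\hat u_n\to\Pi f$ in probability for every $(\rho,f)\in\mathcal P$.
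\end{lemma}

\begin{proof}
Take nested finite partitions $\mathcal U_n$ of $\X$ which generate the Borel $\sigma$-field, and ignore their null cells. Starting from the trivial partition and repeating terms, we may assume $\mu(U)\ge n^{-1/4}$ for $U\in\mathcal U_n$. On each cell let $\hat y_n$ be the average of the outputs observed there, or zero if there are none. Put $y=Af$, $\bar y_n=\E_\nu(y\mid\mathcal U_n)$ and
\[
\xi_U=\frac1n\sum_i\big(Y_i-\bar y_n(X_i)\big)1_U(X_i),\qquad
\zeta_U=\frac1n\sum_i1_U(X_i)-\nu(U).
\]
Then $\sum_U\E\xi_U^2\le\E Y^2/n$ and $\sum_U\E\zeta_U^2\le1/n$. On a nonempty cell, $\hat y_n-\bar y_n=\xi_U/(\nu(U)+\zeta_U)$. Since $\nu(U)\ge n^{-1/4}\essinf p$, we obtain
\begin{equation}\label{eq:hist}
\|\hat y_n-\bar y_n\|_\infty=\OP(n^{-1/4}).
\end{equation}
By martingale convergence $\bar y_n\to y$ in $L^2(\nu)$, hence in $\Hh_2$.

Next let $w=1/(1+k)$, which vanishes on $\X_\infty$, and
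\begin{equation}\label{eq:Sigma}
\Sigma_\nu=\E\big[w(X)\,\phi_X\otimes\phi_X\big].
\end{equation}
We have $\langle\Sigma_\nu h,h\rangle=\int w(Ah)^2d\nu$, so $\Ker\Sigma_\nu=\N$. Moreover $\E[w(X)Y\phi_X]=\Sigma_\nu f$. Let $\Sigma_n$ and $z_n$ be the empirical versions of these two expectations. As $w\|\phi\|^2\le1$ and $w\|\phi\|\le1$, their errors are $\OP(n^{-1/2})$, the first in Hilbert--Schmidt norm. With $\lambda=n^{-1/4}$ put $\hat u_n=(\Sigma_n+\lambda)^{-1}z_n$ and $u_\lambda=(\Sigma_\nu+\lambda)^{-1}\Sigma_\nu f$. Then $u_\lambda\to\Pi f$, and
\[
\hat u_n-u_\lambda=(\Sigma_n+\lambda)^{-1}\big[z_n-\Sigma_\nu f-(\Sigma_n-\Sigma_\nu)u_\lambda\big]=\OP(n^{-1/4}).\qedhere
\]
\end{proof}

\subsection{Correct examples which imitate outliers}

For a probability $\kappa$ and a function $u$ on $\X$, let $[\kappa,u]$ be the law of $(X,u(X))$ with $X\sim\kappa$. If $(X,Y)\sim P$, we write $P_X$ for the law of $X$, $P^u$ for that of $(X,Y+u(X))$, and $\Gamma_sP$ for that of $(X,Y+sZ)$. Here and below $Z$ is an independent standard normal variable.

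Let $\TV(P,P')=\sup_E|P(E)-P'(E)|$. We use the bound $\TV(P^{\otimes n},P'^{\otimes n})\le n\TV(P,P')$. We also use that, if $(X,Y)\sim P$ and $(X,Y')\sim P'$ share the same input, then
\begin{equation}\label{eq:shift}
\TV(\Gamma_sP,\Gamma_sP')\le\E|Y-Y'|/s .
\end{equation}

\begin{theorem}\label{thm:hide}
Let $P,Q$ be laws on $\X\times\R$ such that $P_X$ and $Q_X$ have bounded $\mu$-densities and $Q_X(\X_\infty)=1$. Let $f\in\Hh_1$, $s>0$, $\theta\in(0,1)$, and put
\[
\bar\rho=\Gamma_s\big((1-\theta)P+\theta Q\big),\qquad M^2=\int t^2\,dQ(x,t)\le\infty .
\]
For all $n$ and $\varepsilon>0$ there is a random pair $(g,\kappa)$, taking finitely many values, with the following properties.
\begin{itemize}
\item[i)] $g\in\Hh_1$, $\kappa$ is a probability with bounded $\mu$-density, $\|g\|<\varepsilon$, and $\|A(f+g)\|_{L^2(\kappa)}\le M+\varepsilon$.
\item[ii)] The laws $\rho_{g,\kappa}=\Gamma_s\big((1-\theta)P^{Ag}+\theta[\kappa,A(f+g)]\big)$ satisfy
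\[
\TV\big(\E\,\rho_{g,\kappa}^{\otimes n},\ \bar\rho^{\otimes n}\big)<\varepsilon .
\]
\end{itemize}
\end{theorem}

If $P$ has regression function $Af$, then each $\rho_{g,\kappa}$ has regression function $A(f+g)$ and contains no outliers at all. The law $Q$, on the other hand, need not be related to $f$.

\begin{proof}
Fix a version of $Af$, a number $\gamma>0$ and an integer $m$. Let $g_1,g_2,\dots$ be the elements of $D_{\mathbb Q}$ of norm less than $\gamma$, and let
\[
E_l=\{(x,t):\ |Af(x)+Ag_l(x)-t|<\gamma\}.
\]
Draw $z_i=(x_i,t_i)$, $i=1,\dots,m$, independently from $Q$. By Lemma \ref{lem:free}, almost surely some $E_l$ contains all the $z_i$. Choose $l_0$ so that, with probability at least $1-\gamma$, this happens for some $l\le l_0$. Let $U(z)$ be the cell containing $z$ in the finite partition generated by $E_1,\dots,E_{l_0}$, and put
\[
Q'=\frac1m\sum_{i=1}^mQ\big(\cdot\mid U(z_i)\big),\qquad
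\rho'=\Gamma_s\big((1-\theta)P+\theta Q'\big).
\]

The law $\rho'$ is an average of $m$ independent random laws with mean $\bar\rho$. In the expansion of $\rho'^{\otimes n}$, each term with distinct indices has mean $\bar\rho^{\otimes n}$. The other terms have total weight at most $n^2/m$. Therefore
\begin{equation}\label{eq:birthday}
\TV\big(\E\,\rho'^{\otimes n},\bar\rho^{\otimes n}\big)\le n^2/m .
\end{equation}

Suppose that $M<\infty$. The integral $\int t^2dQ'$ is a conditional expectation of $m^{-1}\sum_it_i^2$, so
\[
\E\Big|\int t^2dQ'-M^2\Big|\le\E\Big|\frac1m\sum_it_i^2-M^2\Big| .
\]
The right side does not involve $l_0$ and tends to zero. Hence, for large $m$, we have $\int t^2dQ'\le(M+\gamma)^2$ with probability at least $1-\gamma$. For $M=\infty$ this is trivial.

We condition on the event that this inequality holds and that some $E_l$ with $l\le l_0$ contains all the $z_i$. This event has probability at least $1-2\gamma$, so conditioning adds at most $2\gamma$ to \eqref{eq:birthday}. Take the first such $l$, and put $g=g_l$ and $\kappa=Q'_X$. This pair depends only on the cells $U(z_i)$, and $\kappa$ has a bounded density.

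The law $Q'$ is carried by $E_l$. It follows that $\|A(f+g)\|_{L^2(\kappa)}\le M+2\gamma$ and, by \eqref{eq:shift},
\[
\TV(\rho_{g,\kappa},\rho')\le\big(\|Ag\|_{L^1(P_X)}+\gamma\big)/s\le C\gamma ,
\]
where $C$ depends only on $P_X$, $\|A\|$ and $s$. The distance in ii) is thus at most $n^2/m+2\gamma+nC\gamma$. We conclude by choosing first $\gamma$ small and then $m$ large.
\end{proof}

\subsection{Convergence}

We can now prove the veto for learning rules.

\begin{theorem}\label{thm:veto}
Suppose that \eqref{eq:W} fails, and fix $\sigma>0$ and $\eta\in(0,1)$. Let $(T_n)$ be consistent at every $(\rho,f)\in\mathcal P$ such that $p$ is bounded, $p\ge1-\eta$ and $\E(Y-Af(X))^2\le\sigma^2+\eta$. Then there is $(\rho,f)\in\mathcal P$ with
\[
\|f\|\le\eta,\qquad p\ge1-\eta,\qquad Y=Af(X)+\sigma Z,
\]
and there are $n_1<n_2<\cdots$ such that $\|T_{n_i}\|\to\infty$ almost surely under $\rho$.
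\end{theorem}

\begin{proof}
If $\mu(\X_\infty)=0$, then $\N=\Ker A$, so some $h$ has $Ah=0$ and $Sh\ne0$. No rule satisfies the hypothesis in that case. We therefore assume $\mu(\X_\infty)>0$ and put $\pi=\mu(\cdot\mid\X_\infty)$.

We construct elements $f_j$, designs $\nu_j=p_j\mu$ with $p_j$ bounded, and integers $n_j$. Writing $\rho_j=\Gamma_\sigma[\nu_j,Af_j]$, we require
\begin{equation}\label{eq:ind}
\begin{gathered}
\|f_j\|<\eta,\qquad\essinf p_j>1-\eta,\qquad\|Af_j\|_{L^2(\nu_j)}<1,\\
\rho_j^{\otimes n_i}\big(\|T_{n_i}\|>i\big)>1-2^{-i}\qquad(1\le i\le j).
\end{gathered}
\end{equation}
We start from $f_0=0$ and $\nu_0=\mu$. Suppose that stage $j$ is complete.

\emph{Step 1: perturbations which preserve \eqref{eq:ind}.} Put $M_j=\|Af_j\|_{L^2(\pi)}+2$. Consider pairs
\begin{equation}\label{eq:next}
f_{j+1}=f_j+g,\qquad\nu_{j+1}=(1-\theta)\nu_j+\theta\kappa ,
\end{equation}
where $\kappa$ is a probability with bounded density and
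\begin{equation}\label{eq:small}
\|g\|\le\theta,\qquad\|A(f_j+g)\|_{L^2(\kappa)}\le M_j .
\end{equation}
Since $p_j$ is bounded, there is $C_j$, independent of $\theta,g,\kappa$, such that
\[
\TV(\rho_{j+1},\rho_j)\le C_j\theta,\qquad
\|Af_{j+1}\|_{L^2(\nu_{j+1})}^2\le\big(\|Af_j\|_{L^2(\nu_j)}+C_j\theta\big)^2+\theta M_j^2 .
\]
The finitely many inequalities in \eqref{eq:ind} are strict. So we can fix $0<\theta<\min(\eta,2^{-j-2})$ such that $(1-\theta)\essinf p_j>1-\eta$ and every such pair still satisfies them, for $i\le j$.

\emph{Step 2: a law with a distant solution.} Let $\bar\nu=(1-\theta)\nu_j+\theta\pi$, with density $\bar p$. For $h\in\N$ put
\[
v=\theta^{-1}\mu(\X_\infty)\,\bar p\;Ah .
\]
The factor multiplying $Ah$ is bounded and \eqref{eq:W} fails. We can therefore choose $h$ with
\[
\|v\|_{L^2(\pi)}\le1,\qquad\|S(f_j+h)\|>j+1 .
\]
Let $P=[\nu_j,Af_j]$, $Q=[\pi,Af_j+v]$ and $\bar\rho=\Gamma_\sigma((1-\theta)P+\theta Q)$. The design of $\bar\rho$ is $\bar\nu$. Its regression function is
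\[
Af_j+\theta v\,\frac{d\pi}{d\bar\nu}=Af_j+1_{\X_\infty}Ah=A(f_j+h),
\]
where the last equality uses $h\in\N$. The mean square of its noise is at most $\E(Y-Af_j(X))^2\le\sigma^2+\theta$. Hence the rule is consistent at $(\bar\rho,f_j+h)$, and for some $n=n_{j+1}>n_j$,
\[
\bar\rho^{\otimes n}\big(\|T_n\|>j+1\big)>1-2^{-j-2}.
\]

\emph{Step 3: imitating this law.} Apply Theorem \ref{thm:hide} with $f=f_j$, $s=\sigma$ and $\varepsilon=\theta$. Every value of $(g,\kappa)$ satisfies \eqref{eq:small}. For at least one value,
\[
\rho_{g,\kappa}^{\otimes n}\big(\|T_n\|>j+1\big)>1-2^{-j-1}.
\]
Use this value in \eqref{eq:next}. Then $\rho_{j+1}=\rho_{g,\kappa}$, and \eqref{eq:ind} holds at stage $j+1$.

\emph{Step 4: the limit.} The values of $\theta$ are summable, so $f_j\to f$ in $\Hh_1$ and $p_j\to p$ in $L^1(\mu)$. Along a subsequence, $Af_j\to Af$ and $p_j\to p$ almost everywhere. Put $\nu=p\mu$ and $\rho=\Gamma_\sigma[\nu,Af]$. We have $\|f\|\le\eta$ and $p\ge1-\eta$, and Fatou's lemma gives $\|Af\|_{L^2(\nu)}\le1$. Thus $(\rho,f)\in\mathcal P$. By Scheff\'e's lemma $\rho_j\to\rho$ in total variation along the subsequence. It follows that
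\[
\rho^{\otimes n_i}\big(\|T_{n_i}\|>i\big)\ge1-2^{-i}\qquad\text{for all }i,
\]
and the Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
For all bounded linear operators $A$ and $S$ the following are equivalent.
\begin{itemize}
\item[i)] The target $Sf$ is learnable.
\item[ii)] There is $c<\infty$ such that $\|Sh\|\le c\|Ah\|$ for all $h\in\N$.
\item[iii)] The target is regularizable from the noise level on $\X_K$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:veto} shows that i) implies ii). Under ii), the rule $T_n=S\hat u_n+L(\hat y_n-A\hat u_n)$ is consistent on $\mathcal P$ by Lemma \ref{lem:positive} and \eqref{eq:split}. The equivalence of ii) and iii) is Proposition \ref{prop:det}.
\end{proof}

\begin{corollary}\label{cor:main}
The generalized solution $f^\dagger$ is learnable if and only if $A(\N)$ is closed. For compact $A$ this means that $A(\N)$ has finite dimension. If $\mu(\X_K)\in\{0,1\}$ and the range of $A$ is not closed, then $f^\dagger$ is learnable if and only if this range is a RKHS.
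\end{corollary}

\begin{proof}
We have $\Ker A\subset\N$, and \eqref{eq:W} reads $\operatorname{dist}(h,\Ker A)\le c\|Ah\|$ on $\N$. This says that the restriction of $A$ to $\N$ has closed range. A compact operator has closed range only if it has finite rank. Finally, $\N=\Ker A$ if $\mu(\X_K)=1$, and $\N=\Hh_1$ if $\mu(\X_K)=0$.
\end{proof}

\begin{remark}\label{rem:light}
Suppose that even the inequality $\|Sh\|\le c\|Ah\|_\infty$ fails on $\N$ for every $c$. In Step 2 we can then make $\|v\|_\infty$ as small as we like. The noise of $\bar\rho$ is $\sigma Z$ plus a term bounded by $\|v\|_\infty$. So in this case the veto persists under the usual sub-Gaussian or Bernstein conditions on the noise.
\end{remark}

\begin{remark}
Unlabelled data do not change Theorem \ref{thm:main}. A rule which uses $m_n$ additional inputs can be run on $n+m_n$ examples, however fast $m_n$ grows.
\end{remark}

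In \cite{GB}, discrete inverse problems are distinguished from learning problems by the fact that their distributions are known. Any one of the following pieces of knowledge removes the obstruction.

\begin{proposition}\label{prop:known}
There is a rule for $f^\dagger$ which is consistent on the part of $\mathcal P$ where
\begin{itemize}
\item[i)] $\nu$ is a given design; or
\item[ii)] $\E Y^4<\infty$ and $\E(Y-Af(X))^2$ has a given value $\sigma^2$; or
\item[iii)] $p$ is bounded, provided that $A$ is compact.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:tik} it suffices to find an operator $F$ with $\Ker F=\Ker A$, and statistics $z_n$ and $\lambda_n>0$, such that $\lambda_n\to0$ in probability and $\|z_n-Ff\|=\OP(\lambda_n)$. We use the notation of Lemma \ref{lem:positive}.

i) List the cells of all the partitions as $U_1,U_2,\dots$, and let $Ff=(2^{-j}\int_{U_j}Af\,d\mu)_j\in\ell^2$. This is the mean of the square integrable vector $(2^{-j}Y1_{U_j}(X)/p(X))_j$. Take its empirical mean as $z_n$, and $\lambda_n=n^{-1/2}$.

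ii) Take $F=A$ and $z_n=\hat y_n$. By the Pythagorean identity in each cell, \eqref{eq:hist}, and the bound $\E(Y-\bar y_n(X))^4\le16\E Y^4$,
\[
V_n:=\frac1n\sum_i\big(Y_i-\hat y_n(X_i)\big)^2=\sigma^2+\|y-\bar y_n\|_{L^2(\nu)}^2+\OP(n^{-1/2}).
\]
So we can take $\lambda_n^2=(V_n-\sigma^2)_++n^{-1/2}$.

iii) Let $E_n$ be the conditional expectation given $\mathcal U_n$ under $\mu$. By compactness $a_n=\|(I-E_n)A\|\to0$. Moreover
\[
\|y-\bar y_n\|_{L^2(\nu)}\le\|y-E_ny\|_{L^2(\nu)}\le\|p\|_\infty^{1/2}a_n\|f\|.
\]
Take $F=A$, $z_n=\hat y_n$ and $\lambda_n=a_n+n^{-1/4}$.
\end{proof}

\subsection{Application to classical problems}

We give the torus $\mathbb T^d$ its uniform measure.

\begin{example}[Derivatives of a regression function]\label{ex:sob}
Let $A$ be the inclusion of $H^s(\mathbb T^d)$ into $L^2(\mathbb T^d)$, $s>0$. The trigonometric basis shows that $k$ is constant, and finite exactly when $s>d/2$. For $s\le d/2$, a target $Sf$ is therefore learnable if and only if $S$ extends continuously to $L^2$. In particular, the gradient of an $H^1$ regression function is learnable in $L^2$ if and only if $d=1$.
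\end{example}

\begin{example}[Deconvolution]
Let $Af=\psi*f$ on $L^2(\mathbb T^d)$, with $\psi\in L^1$. Then $A$ is compact and $k=\sum_j|\hat\psi(j)|^2$. By Corollary \ref{cor:main}, $f^\dagger$ is learnable if and only if $\psi\in L^2$. The backward heat equation is thus learnable. The much milder Abel equation, with $\psi(x)=|x|^{-1/2}$ on $\mathbb T$, is not.
\end{example}

\begin{example}[Tomography]
Let $A$ be the Radon transform on $L^2$ of the unit disc, and $\mu$ the uniform law on the lines meeting the disc. This operator is compact and injective. For almost every line $x\in\X_K$, the identity $Af(x)=\langle f,\phi_x\rangle$ holds for all polynomials $f$ with rational coefficients. The length measure on the chord $x$ would then have the planar density $\phi_x$, which is impossible. So $\mu(\X_K)=0$, and the image $f$ is not learnable.
\end{example}

Remark \ref{rem:light} applies to the gradient, to $f^\dagger$ and to the image in the negative cases of these examples. In the first two, take trigonometric monomials for $h$. In the third, take $m$ points with no three on a line, and let $h$ be $r^{-1}$ times the indicator of the discs of radius $r$ around them. For small $r$ we get $\|h\|=\sqrt{\pi m}$ and $\|Ah\|_\infty\le4$.

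In Theorem \ref{thm:veto} the operator $A$ need not be bounded from $\Hh_1$ into $L^2(\nu)$. We show in one model that this is not the cause of the failure. The proof uses the critical scaling for perforated domains \cite{CM}.

\begin{proposition}\label{prop:sob}
In Example \ref{ex:sob} let $s=1$, $d\ge3$ and $S=\nabla$. Then the pair in Theorem \ref{thm:veto} can be chosen so that $f$ is continuous and $A:\Hh_1\to L^2(\nu)$ is compact.
\end{proposition}

\begin{proof}
We repeat the construction with $\pi=\mu$, keeping $p_j$ smooth and $f_j$ Lipschitz. Constants $C$ depend only on $d$. In Step 1 take $M_j=\|f_j\|_\infty+1$. In Step 2 take $h(x)=a\sin(2\pi qx_1)$, with $a$ small and then $q$ large. Thus $v$ is smooth, and $\|v\|_\infty$ is as small a multiple of $\theta$ as we wish.

In Step 3 we construct $(g,\kappa)$ directly. Divide the torus into $m$ equal cubes $V$, and define $r$ by $mr^{d-2}=1$. Draw independent uniform points $x_V\in V$. Fix a smooth probability density $\psi$ supported in the unit ball, let $\kappa_V$ have density $r^{-d}\psi((x-x_V)/r)$, and put
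\[
\kappa=\frac1m\sum_V\kappa_V,\qquad
\chi(x)=\min\Big\{1,\big(2-\min_V|x-x_V|/r\big)_+\Big\},\qquad g=v\chi .
\]
Then $g=v$ on the support of $\kappa$. The function $\chi$ is $r^{-1}$-Lipschitz, and its support has measure at most $Cmr^d=Cr^2$. Hence, as $m\to\infty$ and uniformly in the points,
\[
\|g\|_{L^2}\to0,\qquad\|g\|_{H^1}\le C\|v\|_\infty+o(1),\qquad\|g\|_\infty\le\|v\|_\infty .
\]
So \eqref{eq:small} holds, and $\|g\|_\infty\le\theta$.

The $\kappa_V$ are independent and $\E\kappa=\mu$. Put $Q'=[\kappa,f_j+v]$ and define $\rho'$ as in Theorem \ref{thm:hide}. Expanding both $\rho'^{\otimes n}$ and $\bar\rho^{\otimes n}=(\E\rho')^{\otimes n}$ gives \eqref{eq:birthday} again. By \eqref{eq:shift}, $\TV(\rho_{g,\kappa},\rho')\to0$. Thus Step 3 goes through for large $m$. The sequence $f_j$ now converges uniformly, so $f$ is continuous.

Let $3V$ be the concentric cube of triple side. The H\"older and Sobolev--Poincar\'e inequalities give
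\[
\int u^2d\kappa_V\le Cr^{2-d}\int_{3V}|\nabla u|^2+Cm\int_{3V}u^2 .
\]
Averaging over $V$ yields $\int u^2d\kappa\le C\|u\|_{H^1}^2$, and by \eqref{eq:next} the same bound holds for every $\nu_j$. Define positive operators $B_j$ on $H^1$ by $\langle B_ju,u\rangle=\int u^2d\nu_j$. They are compact because $p_j$ is bounded, and $\|B_{j+1}-B_j\|\le C2^{-j}$. Their limit $B_\infty$ is compact. By Fatou's lemma $\|u\|_{L^2(\nu)}\le\|B_\infty^{1/2}u\|$, which proves the claim.
\end{proof}

\section{Connection between convergence rates}

Fix $R,\sigma>0$ and $\eta\in(0,1)$. Let $\mathcal M$ be the set of $(\rho,f)\in\mathcal P$ with
\[
\|f\|\le R,\qquad p\ge1-\eta,\qquad\operatorname{Var}(Y\mid X)\le\sigma^2 .
\]
The minimax error is $\mathcal E_n=\inf_{T_n}\sup_{\mathcal M}\E\|T_n-Sf\|$. It is nonincreasing in $n$.

\subsection{A link between the unknown design and the noise level $\delta$}

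The deterministic modulus of continuity of the problem on $\N$ is
\[
\omega(\delta)=\sup\{\|Sh\|:\ h\in\N,\ \|h\|\le R,\ \|Ah\|\le\delta\}.
\]
We also need its analogue for a bounded data fidelity term:
\[
\Phi_\sigma(u)=\int\frac{u^2}{u^2+\sigma^2}\,d\mu,\qquad
\omega^*=\sup\Big\{\|Sh\|:\ h\in\N,\ \|h\|\le R,\ \Phi_\sigma(Ah)\le\frac{\eta}{1-\eta}\Big\}.
\]

\begin{theorem}\label{thm:floor}
Let $\delta=\sigma\sqrt{\eta/(1-\eta)}$.
\begin{itemize}
\item[i)] For every $n$ we have $\mathcal E_n\ge\omega^*\ge\omega(\delta)$. If $\eta\ge1/2$, then $\omega^*=R\|S|_{\N}\|$, and the bound holds even when the noise is known to be $\sigma Z$.
\item[ii)] If $A$ and $S$ are compact, then $\omega^*\le\lim_n\mathcal E_n\le2\omega^*$. In particular $\mathcal E_n\to0$ if and only if $S$ vanishes on $\N$.
\end{itemize}
\end{theorem}

For example, if $\mu(\X_K)=0$ and $\eta=1/2$, then $\mathcal E_n=R\|S\|$ for all $n$. In the worst case no rule improves on the constant answer zero.

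\begin{proof}
i) The inequality $\Phi_\sigma(u)\le\|u\|^2/\sigma^2$ gives $\omega^*\ge\omega(\delta)$. Let $h$ be admissible in the definition of $\omega^*$, and put $u=Ah$. If $u=0$, the solutions $\pm h$ share a law, so $\mathcal E_n\ge\|Sh\|$. Otherwise we multiply $h$ by a number slightly less than one, so that both constraints are strict. Choose $\tau\in(0,\sigma)$ with $\bar q:=\Phi_\tau(u)\le\eta/(1-\eta)$. Put $s^2=\sigma^2-\tau^2$ and $q=u^2/(u^2+\tau^2)$.

Define laws $P_\pm$ as follows. The input has law $\mu$. Given $X=x$, the output equals $\pm u(x)/q(x)$ with probability $q(x)$, and zero otherwise. The conditional mean is $\pm u$, and the conditional variance is at most $\tau^2$. We can write
\[
P_\pm=P_0+\bar q\,Q_\pm,\qquad Q_\pm=[q\mu/\bar q,\ \pm u/q],
\]
with a common part $P_0$. Since $h\in\N$, the inputs of $Q_\pm$ lie in $\X_\infty$. For $\theta=\bar q/(1+\bar q)\le\eta$,
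\[
(1-\theta)P_++\theta Q_-=(1-\theta)P_-+\theta Q_+ .
\]

Apply Theorem \ref{thm:hide} to $(P_+,Q_-,h)$ and to $(P_-,Q_+,-h)$, with $\varepsilon<R-\|h\|$. In each resulting law, both components have regression function $A(\pm h+g)$ and conditional variance at most $\sigma^2$. The design density is bounded and at least $1-\theta$. So we obtain two mixtures of $n$-sample laws from $\mathcal M$, at distance less than $2\varepsilon$, whose solutions are within $\varepsilon$ of $h$ and of $-h$ respectively. As $\|T_n-Sh\|+\|T_n+Sh\|\ge2\|Sh\|$, this gives
\[
\mathcal E_n\ge(1-2\varepsilon)\|Sh\|-\varepsilon\|S\| .
\]
Let $\varepsilon\to0$. If $\eta\ge1/2$, the constraint on $\Phi_\sigma$ is void. We can then take $\tau=0$ and $q=1_{\{u\ne0\}}$, and all the laws have noise $\sigma Z$.

ii) Identify $\X$ with a Borel subset of $[0,1]$. Let $(\psi_j)$ be dense in the unit ball of $C_0([0,1]\times\R)$. With $w$ as in \eqref{eq:Sigma}, consider the Hilbert space valued map
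\[
\Psi(x,t)=\Big(w(x)\phi_x\otimes\phi_x,\ \ w(x)\,t\,\phi_x,\ \ \big(2^{-j}\psi_j(x,t)\big)_j\Big).
\]
On $\mathcal M$ we have $\E\|\Psi\|^2\le2+R^2+\sigma^2$. Let $\beta(\varepsilon)$ be the supremum of $\|S(f-f')\|$ over members $(\rho,f)$, $(\rho',f')$ of $\mathcal M$ with $\|\E_\rho\Psi-\E_{\rho'}\Psi\|\le\varepsilon$.

Fix a sequence of members whose means $\E_\rho\Psi$ are dense among all such means. Select the first whose mean is at distance less than $\varepsilon/2$ from the empirical mean of $\Psi$, and output its target, or zero if there is none. By Chebyshev's inequality the error is at most $\beta(\varepsilon)$ with probability tending to one uniformly. It never exceeds $2R\|S\|$. Hence $\lim_n\mathcal E_n\le\beta(0+)$.

Take members $(\rho_l,f_l)$ and $(\rho_l',f_l')$ with $\|\E_{\rho_l}\Psi-\E_{\rho'_l}\Psi\|\to0$ and $\|S(f_l-f_l')\|\to\beta(0+)$. Along a subsequence, $f_l\rightharpoonup f$ and $f'_l\rightharpoonup f'$. Put $h=(f-f')/2$, so that $\|h\|\le R$ and $\beta(0+)=2\|Sh\|$. The first two components of $\Psi$ give $\Sigma_{\nu_l}(f_l-f_l')\to0$. Therefore
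\[
(1-\eta)\int w\,\big(A(f_l-f_l')\big)^2d\mu\le\langle\Sigma_{\nu_l}(f_l-f_l'),f_l-f_l'\rangle\to0,
\]
and $h\in\N$. It remains to bound $\Phi_\sigma(Ah)$.

Let $P_l=\rho_l(dt\mid x)\mu(dx)$, and define $P_l'$ likewise. These laws have bounded second moments. Along a further subsequence they converge weakly to laws $P$ and $P'$ with input law $\mu$, while $\rho_l$ and $\rho_l'$ converge vaguely to the same measure of mass at most one. This measure dominates both $(1-\eta)P$ and $(1-\eta)P'$. It follows that
\begin{equation}\label{eq:overlap}
(1-\eta)\big(1+\TV(P,P')\big)\le1 .
\end{equation}
By compactness $Af_l\to Af$ in $\Hh_2$. For continuous $\chi\ge0$ on $[0,1]$, uniform integrability and lower semicontinuity give
\[
\int\chi(x)\,t\,dP=\int\chi\,Af\,d\mu,\qquad
\int\chi(x)\,t^2\,dP\le\int\chi\,\big((Af)^2+\sigma^2\big)d\mu .
\]
So $P$ has conditional mean $Af$ and conditional variance at most $\sigma^2$. The same holds for $P'$ and $f'$.

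Consider two laws on $\R$ with means $a,a'$, variances at most $\sigma^2$, and distance $q\in(0,1)$. They share a component of mass $1-q$, with mean $a_0$ say. The variance decomposition gives $\sigma^2\ge(a-a_0)^2(1-q)/q$, and likewise for $a'$. Thus $u=(a-a')/2$ satisfies $q\ge u^2/(u^2+\sigma^2)$. This is also true for $q\in\{0,1\}$. Applying it to the conditional laws and integrating, we get $\TV(P,P')\ge\Phi_\sigma(Ah)$. By \eqref{eq:overlap}, $h$ is admissible, and so $\beta(0+)\le2\omega^*$.

Finally, small multiples of any $h\in\N$ are admissible. Hence $\omega^*=0$ exactly when $S$ vanishes on $\N$.
\end{proof}

\subsection{Convergence rates under source conditions}

Let $A$ be compact and injective, with singular system $Ae_j=\sqrt{\alpha_j}\,u_j$ in decreasing order, and let $B=A^*A$. We assume that, for some $b>0$,
\begin{equation}\label{eq:hom}
\alpha_j\in\Theta(j^{-b}),\qquad\sum_{j\le m}u_j(x)^2\in\Theta(m)\quad\text{uniformly in $x$ as }m\to\infty .
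\end{equation}
The second condition holds, for instance, for convolution operators on the torus. For $r>0$ we consider the source set $\{B^rv:\|v\|\le R\}$, which is defined through $\mu$ and does not depend on the design. Recovering $f$ on this set is the previous problem for the pair $(AB^r,B^r)$ in place of $(A,S)$. We denote its minimax error by $\mathcal E_n(r)$.

\begin{theorem}\label{thm:rates}
Assume \eqref{eq:hom}, and let $\delta=\sigma\sqrt{\eta/(1-\eta)}$.
\begin{itemize}
\item[i)] If $b(2r+1)>1$, then $\mathcal E_n(r)\in\Theta\big(n^{-\frac{r}{2r+1+1/b}}\big)$.
\item[ii)] If $b(2r+1)\le1$, then $\mathcal E_n(r)\ge c\min(\delta,1)^{\frac{2r}{2r+1}}$ for all $n$, where $c>0$ depends only on $A$, $r$ and $R$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $k$ of the operator $AB^r$ is $\sum_j\alpha_j^{2r+1}u_j^2$. By \eqref{eq:hom} and summation by parts, it is bounded by a constant $k_0$ in case i), and infinite everywhere in case ii).

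In case ii) we have $\N=\Hh_1$. Apply Theorem \ref{thm:floor}, and bound $\omega(\delta)$ from below by taking $h=Re_j$, where $j$ is the first index with $R\alpha_j^{r+1/2}\le\delta$.

In case i) the upper bound comes from ridge regression, as in \cite{MPW}. Let $\phi_x$ be the feature map of $AB^r$, and put
\[
G_n=\Big(I+\sum_{i\le n}\phi_{X_i}\otimes\phi_{X_i}\Big)^{-1},\qquad\hat v=G_n\sum_{i\le n}Y_i\phi_{X_i}.
\]
Given the inputs, $\hat v$ has bias $-G_nv$ and covariance at most $\sigma^2G_n$. Since $G_n^2\le G_n$, writing $\bar G_n=\E G_n$ we get
\[
\E\langle\hat v-v,e_j\rangle^2\le(R^2+\sigma^2)\langle\bar G_ne_j,e_j\rangle .
\]
Let $\Lambda=(1-\eta)(1+k_0)^{-1}B^{2r+1}$. We have $\E(\phi_X\otimes\phi_X)\ge(1-\eta)B^{2r+1}$. The Sherman--Morrison formula and Jensen's inequality then give
\[
\bar G_{i+1}\le\bar G_i-\E(G_i\Lambda G_i)\le\bar G_i-\bar G_i\Lambda\bar G_i\le(\bar G_i^{-1}+\Lambda)^{-1}.
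\]
The last step is $I-W\le(I+W)^{-1}$ for $W=\bar G_i^{1/2}\Lambda\bar G_i^{1/2}$. By induction $\bar G_n\le(I+n\Lambda)^{-1}$. Hence $T_n=\sum_{j\le m}\alpha_j^r\langle\hat v,e_j\rangle e_j$ satisfies
\[
\E\|T_n-B^rv\|^2\le\frac Cn\sum_{j\le m}\alpha_j^{-1}+R^2\alpha_{m+1}^{2r}\le C'\Big(\frac{m^{b+1}}n+m^{-2rb}\Big).
\]
The choice $m=\lceil n^{1/(b(2r+1)+1)}\rceil$ gives the upper rate $m^{-rb}$.

The lower bound is the classical one for $\nu=\mu$ and Gaussian noise. With the same $m$, consider the $2^m$ elements $a\sum_{m<j\le2m}\pm e_j$, where $a^2=c_0m^{-2rb-1}$. For small $c_0$ they belong to the source set, and a change of one sign gives a Kullback--Leibler divergence $2na^2\alpha_j/\sigma^2\le1$. By Assouad's lemma \cite{Tsy}, every estimator of the signs then makes at least $c_1m$ expected errors in the worst case, with $c_1>0$ absolute. An estimate with $H$ wrong signs has error at least $a\sqrt H\ge aH/\sqrt m$. Therefore $\mathcal E_n(r)\ge c_1a\sqrt m$, which is of order $m^{-rb}$.
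\end{proof}

The two exponents in Theorem \ref{thm:rates} are those compared in \cite{GB}, where $b>1$ and only the first case occurs. In the second case the exponent of the deterministic theory gives a lower bound for the learning problem, at a noise level which no number of examples reduces.

\section{Conclusion}

We have characterized the linear inverse problems in Hilbert spaces which can be solved from examples when both the design and the noise law are unknown. They are the problems which become well posed once the part seen by a reproducing kernel has been removed. Regularized kernel regression and local averaging together solve all of them. On the kernel set the examples act as data with a known noise level. Outside it they act as data with an unknown one, and the distance of the design from $\mu$ sets a floor on the minimax error.

For compact operators the negative results need unbounded design densities, by Proposition \ref{prop:known}. One question remains open. We do not know whether Theorem \ref{thm:main} holds for every operator when the designs are restricted to those for which $A:\Hh_1\to L^2(\nu)$ is bounded. Proposition \ref{prop:sob} shows that this restriction does not help for gradients in dimension three or more.

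\end{document}
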